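\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\gnn}{\textsc{Gnn}}
\newcommand{\arrow}{\textsc{Arrow}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the One-Shot Optimality of GNN\\ on Hierarchically Well-Separated Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{distributed serving with mobile servers (DSMS)}, the processors of a network exchange messages to arrange their requests into $k$ queues, one per server. Ghodselahi, Kuhn, and Turau introduced the problem and a link-reversal protocol for it, called \gnn. Their main theorem says that \gnn\ is optimal on hierarchically well-separated trees (HSTs) when all requests are invoked at once, even under asynchronous communication. Here the latency of an edge is at most its weight, and the offline optimum is charged the full weights.

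We give a short, self-contained proof of this theorem by counting. At any time $t$, the number of messages still in transit is at most the number of maximal subtrees of diameter at most $t$ that contain a request but no server. Every solution has at least this many requests at distance more than $t$ from their predecessors. Integrating over $t$ proves the theorem. We also give a short proof that \gnn\ is correct, and we derive the known expected competitive ratio of $O(\log n)$ for simultaneous requests on $n$-node networks against an oblivious adversary.
\end{abstract}

\section{Introduction}

Suppose that $k$ identical servers are placed in a network whose processors invoke requests. Each request must be put into the queue of one server. The queues are stored in a distributed way: the processor of a request has to be told which request comes next, so that it can pass the server on. The cost is the total latency of the messages that build the queues. This is the DSMS problem of Ghodselahi, Kuhn, and Turau~\cite{GKT19}. For $k=1$ it underlies distributed mutual exclusion and distributed directories~\cite{Ray89,DH98}.

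\para{GNN protocol:} The generalized nearest-neighbor protocol \gnn\ of~\cite{GKT19} works on an overlay tree whose leaves are the processors. The edges of the tree are oriented. A request sends one message, which follows the orientation and reverses each edge that it crosses. The leaf where the message stops holds the predecessor of the request.

Asynchrony makes the protocol hard to analyze even in \emph{one-shot} executions, in which all requests are invoked at time $0$. A message from far away may outrun a nearby one, so the resulting queues need not be short in the tree metric. Nevertheless, on an HST the total latency never exceeds the length of the shortest queues.

\subsection{Our Contribution}

We give new proofs of the following results of~\cite{GKT19}. The cost model, which is that of~\cite{GKT19}, is stated in Section~\ref{sec:model}.

\begin{theorem}\label{th:correct}
On any overlay tree with $k\ge1$ servers at distinct leaves, and for requests invoked by the leaves at arbitrary times, every asynchronous execution of \gnn\ schedules and serves each request in finite time.
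\end{theorem}

\begin{theorem}\label{th:graph}
For one-shot instances of DSMS on asynchronous networks with $n$ processors, there is a randomized distributed protocol with expected competitive ratio $O(\log n)$ against an oblivious adversary.
\end{theorem}

Theorem~\ref{th:graph} is a consequence of the main theorem.

\begin{theorem}\label{th:hst}
Let $T$ be an HST with $k\ge1$ servers at distinct leaves, and let all requests be invoked by leaves at time $0$. Then \gnn\ solves this instance optimally: every asynchronous execution, with latencies bounded by the edge weights, outputs a feasible solution and costs at most the offline optimum $\opt_T$.
\end{theorem}

For $k=1$, \gnn\ is the \arrow\ protocol~\cite{Ray89,DH98}. Theorem~\ref{th:hst} thus includes the statement that \arrow\ has optimal total latency for one-shot queuing on HSTs.

\para{Comparison with the original proof:} The proof in~\cite{GKT19} views the output of \gnn\ as a forest and transforms it by closing ``gaps''. It shows by induction that the new forest has two locality properties, and by an exchange argument that such a forest has minimum weight. It then pays for the transformation with a potential function, processing the edges along an acyclic dependency graph.

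We keep two observations from that proof, and prove both again. Messages leave and enter a subtree alternately~\cite[Lemma~5.6]{GKT19}. If an entering message is followed by a leaving one, then its latency is at most the diameter of the subtree~\cite[Lemma~5.15]{GKT19}. Our contribution is to apply these observations to a single threshold $t$ at a time, and to \emph{count} the messages with latency above $t$. At a fixed threshold the relevant subtrees are disjoint, so no message is counted twice. The transformation, the exchange argument, and the amortization all become unnecessary. The entire cost analysis consists of Lemmas~\ref{le:lower} and~\ref{le:upper}.

The count also gives a little more. For every $j$, it bounds the $j$-th largest latency by the $j$-th largest predecessor distance of any solution. It applies to every tree whose leaves are equally far from the root, and to every rule for choosing among the links of a node (Remark~\ref{re:more}).

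\subsection{Further Related Work}

\para{Distributed queuing:} \arrow\ goes back to Raymond~\cite{Ray89} and to Demmer and Herlihy~\cite{DH98}. On general trees, its competitive ratio is logarithmic in the number of requests for synchronous one-shot executions~\cite{HTW01}, and logarithmic in the diameter for requests invoked over time~\cite{HKTW06}. Ghodselahi and Kuhn~\cite{GK17} proved a constant ratio on HSTs for requests invoked over time. Our cost analysis does not cover that setting. Their report~\cite{GK18}, a precursor of~\cite{GKT19}, treats simultaneous requests with $k$ servers on HSTs. The lower bound for sequential requests in~\cite[Theorem~1.5]{GKT19} is a separate result, which we do not revisit.

\para{Counting at thresholds:} Expressing the weight of a minimum spanning tree through the number of components at each distance threshold is a standard technique; see, for example, Chazelle, Rubinfeld, and Trevisan~\cite{CRT05}. Lemma~\ref{le:lower} is an instance of it. Lemma~\ref{le:upper} supplies the matching bound for the protocol, with the threshold read as a point in time.

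\section{Model, Problem Statement, and Preliminaries}\label{sec:model}

\subsection{Communication Model}

The network is a connected graph $G=(V,E)$ with $n$ nodes, positive edge weights, and shortest-path distance $d_G$. An execution is a sequence of atomic, instantaneous steps at nondecreasing times. Each message that is sent over an edge is received after a finite latency. In statements about cost we use the usual normalization: the latency on an edge is an arbitrary value between $0$ and the weight of the edge. An execution is \emph{synchronous} if all latencies equal the weights.

\subsection{Distributed Serving with Mobile Servers (DSMS) Problem}

The servers start at $k\ge1$ distinct nodes. Each of these nodes holds a \emph{dummy request}, regarded as invoked before the execution starts. Let $\R$ be the set of all other requests. A node may invoke several of them. A \emph{feasible solution} partitions all requests into $k$ queues, each headed by one dummy request. We describe it by the map $p$ that sends each $r\in\R$ to its predecessor. The node of $p(r)$ must be informed about $r$, and it sends the server to the node of $r$ once $p(r)$ has been served. The \emph{cost} of an execution is the total latency of the messages used to build the queues.

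\subsection{Preliminaries}

In statements about cost, $\R$ is finite and all its requests are invoked at time $0$. The distance between two requests is the distance between their nodes. Let
\[
W_G(p):=\sum_{r\in\R} d_G\bigl(r,p(r)\bigr),
\qquad
\opt_G:=\min_{p\text{ feasible}} W_G(p).
\]
As in~\cite[Section~5.1]{GKT19}, an offline protocol knows all requests, but it must still send a message from each request to its predecessor. Since it has no control over the latencies, it is charged for a synchronous execution. Its cost is therefore at least $\opt_G$, which is the benchmark in Theorems~\ref{th:graph} and~\ref{th:hst}.

\subsection{Hierarchically Well-Separated Trees (HSTs)}

\begin{definition}[\cite{Bar96}]
For $\alpha>1$, an \emph{$\alpha$-HST} is a rooted tree in which all leaves have the same depth, edges on the same level have the same positive weight, and this weight drops by a factor of $\alpha$ from each level to the one below. An \emph{HST} is an $\alpha$-HST for some $\alpha>1$.
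\end{definition}

We write $T_v$ for the subtree rooted at $v$. In an HST, all leaves of $T_v$ have the same distance $h(v)$ from $v$. Two leaves with lowest common ancestor $v$ are thus at distance $2h(v)$. The only external result that we use is the following one, and it is needed only for Theorem~\ref{th:graph}.

\begin{theorem}[Fakcharoenphol, Rao, and Talwar~\cite{FRT03}]\label{th:frt}
For every metric space $(V,d)$ with $n$ points there is a random $2$-HST $T$ with leaf set $V$ such that, for all $u,v\in V$, we always have $d(u,v)\le d_T(u,v)$, and $\E[d_T(u,v)]\le O(\log n)\cdot d(u,v)$.
\end{theorem}

\section{The Distributed GNN Protocol}

\subsection{Description of GNN}

We recall the protocol from~\cite{GKT19}. It runs on a finite rooted tree $T$ whose leaves are the processors. Nodes hold \emph{links}, each of which points to a neighbor or is a self-loop. Initially, the edge between a node $v$ and its parent carries exactly one link. This link points down to $v$ if $T_v$ contains a server, and up to the parent otherwise. In addition, each leaf with a server has a self-loop. There are two kinds of steps.

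\para{Upon a leaf $u$ invoking a request $r$:} If $u$ has a self-loop, then $r$ is scheduled directly behind the previous request of $u$. Otherwise, $u$ sends a message $\mu(r)$ along its link to its parent and replaces that link with a self-loop.

\para{Upon a node $w$ receiving $\mu(r)$ from $v$:} The node $w$ chooses one of its links, taking a link to a child if there is one. If the chosen link points to a neighbor, then $w$ forwards $\mu(r)$ to that neighbor. If it is a self-loop, then $r$ is scheduled directly behind the latest request of $w$. In both cases, $w$ then replaces the chosen link with a link to $v$.

\medskip
Every node starts with at least one link, and every leaf with exactly one. No step changes these numbers. Only a leaf that already has a request, possibly a dummy, can have a self-loop. Hence both steps are always well defined.

\subsection{Correctness of GNN}

In this subsection, requests may be invoked at arbitrary times.

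\subsubsection{Scheduling Guarantee}

The first lemma is the basic invariant of link reversal; compare~\cite[Lemma~3.3]{GKT19}.

\begin{lemma}\label{le:edge}
\begin{enumerate}
\item[(a)] The crossings of an edge alternate in direction, and the first one follows the initial link. Each crossing ends in a step strictly before the step in which the next one begins.
\item[(b)] Each message $\mu(r)$ follows a simple path and stops after finite time at a leaf, where $r$ is scheduled.
\end{enumerate}
\end{lemma}

\begin{proof}
A step can send a message over an edge only along a link that was present before the step, and it removes this link. The edge then has no link until the message is received, which creates a link in the opposite direction. This proves (a). By (a), no node returns a message over the edge on which it has just arrived. A walk in a tree that never turns back is a simple path, so the message stops, and it can stop only at a self-loop.
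\end{proof}

\subsubsection{Serving Guarantee}

By Lemma~\ref{le:edge}, every $r\in\R$ obtains a predecessor $p(r)$. We need to know that following predecessors leads to a server.

\begin{lemma}\label{le:chain}
For every $r\in\R$, the sequence $r,p(r),p(p(r)),\dots$ reaches a dummy request.
\end{lemma}

\begin{proof}
Suppose that the set $Z\subseteq\R$ of counterexamples is nonempty, and note that $p(Z)\subseteq Z$. A node \emph{handles} a request when it invokes the request or receives its message. Let $S$ be the set of nodes that handle some request of $Z$. For $v\in S$, let $s_v$ be the first step in which $v$ does so.

The request handled in $s_v$ is not scheduled in that step, since its predecessor would be a request of $Z$ invoked earlier by $v$. So in $s_v$ the node $v$ sends the message over an edge $e_v$, whose other endpoint is then also in $S$. As $T$ is a tree, $S$ spans fewer than $|S|$ edges. Hence $e_u=e_v=\{u,v\}$ for two distinct nodes $u,v\in S$. By Lemma~\ref{le:edge}(a), one of these two crossings ends before the other begins, say the one from $u$ to $v$. Then $v$ handles a request of $Z$ before $s_v$, a contradiction.
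\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:correct}}]
A request acquires a successor only while it is the latest request of a leaf with a self-loop. In that step, the leaf either invokes a newer request or loses its self-loop, which it can regain only by invoking a newer request. So each request has at most one successor. Together with Lemma~\ref{le:chain}, this shows that $p$ forms $k$ queues headed by the dummy requests, with every request at a finite position. Each request is scheduled in finite time, so by induction on its position it is served in finite time.
\end{proof}

\section{Analysis}

Fix an HST $T$ and a one-shot instance on it. For $t\ge0$, a \emph{$t$-cluster} is a maximal subtree $T_v$ with $2h(v)\le t$. The $t$-clusters partition the leaves. Two leaves are at distance at most $t$ if and only if they lie in the same $t$-cluster. A $t$-cluster is \emph{needy} if it contains a request of $\R$ but no initial server position. Let $N(t)$ be the number of needy $t$-clusters. We compare both the optimum and \gnn\ with $N(t)$.

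\subsection{Optimal Distributed DSMS Protocols on HSTs}

\begin{lemma}\label{le:lower}
For every feasible solution $p$ and every $t\ge0$, at least $N(t)$ requests $r\in\R$ satisfy $d_T(r,p(r))>t$.
\end{lemma}

\begin{proof}
Start at a request in a needy $t$-cluster and follow predecessors. The sequence ends at a dummy request, which lies outside the cluster. So the cluster contains a request $r$ with $p(r)$ outside, and $d_T(r,p(r))>t$. Different clusters give different requests.
\end{proof}

\subsection{Optimality of GNN on HSTs}

Fix any execution of \gnn. Let $\ell(r)$ be the total latency of $\mu(r)$, or $0$ if $r$ sends no message. Since all messages start at time $0$, $\ell(r)$ is the time at which $r$ is scheduled.

\begin{lemma}\label{le:upper}
For every $t\ge0$, at most $N(t)$ requests $r\in\R$ satisfy $\ell(r)>t$.
\end{lemma}

\begin{proof}
Messages follow simple paths, so a message that ends in the $t$-cluster where it started has latency at most $t$. Let $m$ be the number of remaining messages. Each of them exits exactly one $t$-cluster and enters exactly one. It suffices to find $m-N(t)$ among them with latency at most $t$.

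The exits from a cluster $T_v$ and the entries into it are the crossings of the edge above $v$. By Lemma~\ref{le:edge}(a), each exit directly follows an entry, unless it is the first crossing of that edge. If the first crossing is an exit, then the initial link points upward. In that case $T_v$ contains a request but no server, so it is needy. Thus at least $m-N(t)$ of the $m$ exits directly follow an entry. These entries are distinct, and therefore belong to distinct messages.

Consider such an entry into $T_v$ and the exit that follows it. The exiting message starts at time $0$ at a leaf of $T_v$ and climbs straight to $v$, so it leaves $v$ by time $h(v)$. The entering message has reached $v$ by then, and it descends to a leaf within a further $h(v)$ time. Its latency is therefore at most $2h(v)\le t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:hst}}]
The output is feasible by Theorem~\ref{th:correct}. For any feasible solution $p$, Lemmas~\ref{le:upper} and~\ref{le:lower} give
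\[
\sum_{r\in\R}\ell(r)
=\int_0^\infty\bigl|\{r:\ell(r)>t\}\bigr|\,dt
\le\int_0^\infty N(t)\,dt
\le\int_0^\infty\bigl|\{r:d_T(r,p(r))>t\}\bigr|\,dt
=W_T(p).
\]
Hence the cost of the execution is at most $\opt_T$.
\end{proof}

\begin{remark}\label{re:more}
The two lemmas hold for each $t$ separately. So for every $j$ and every feasible $p$, the $j$-th largest latency is at most the $j$-th largest of the distances $d_T(r,p(r))$. Moreover, the only property of HSTs that we used is that all leaves are equally far from the root, and we never used the preference of \gnn\ for links to children. Finally, Lemma~\ref{le:lower} needs only that following $p$ leads to a dummy request. The cost is therefore also at most the weight of any spanning forest of the requests with one dummy request per tree, which is the form of the bound established in~\cite{GKT19}.
\end{remark}

\subsection{DSMS Problem on General Networks}

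The last step is the usual embedding argument, as in~\cite{GK17,GKT19}. As there, the overlay tree is built in advance and its construction is not charged.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:graph}}]
Draw $T$ from Theorem~\ref{th:frt} for the metric $d_G$. Let each node $v$ of $T$ be simulated by the processor at some leaf of $T_v$. Run \gnn\ on $T$, routing the messages on each tree edge along a shortest path of $G$.

Consider a tree edge of weight $x$ from $v$ to a child. Both endpoints are simulated at leaves of $T_v$, so the latency on this edge is at most $2h(v)\le2(x+x/2+x/4+\cdots)=4x$. Every execution on $G$ is thus an asynchronous execution on the HST obtained from $T$ by multiplying all weights by $4$. Let $p^*$ be a solution with $W_G(p^*)=\opt_G$. By Theorem~\ref{th:hst}, the execution outputs a feasible solution and costs at most $4W_T(p^*)$. The adversary is oblivious, so $p^*$ does not depend on $T$. By linearity of expectation, the expected cost is at most
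\[
4\,\E[W_T(p^*)]\le O(\log n)\cdot W_G(p^*)=O(\log n)\cdot\opt_G.\qedhere
\]
\end{proof}

\end{document}
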